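# ALMOST EXOGENOUS REGRET BOUNDS FROM ONE TELESCOPING SUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In an almost exogenous Markov decision process (MDP), an action $a$ may shift the law of the external state by at most $\varepsilon|a|$. Anonymous (2026) proves regret $\widetilde O(\sqrt K)+\widetilde O(\varepsilon K)$ over $K$ episodes in this model. That proof introduces an idealized MDP, compares it with the actual one through hybrid models, establishes optimism in it by induction, and then runs a regret recursion in the actual MDP. We replace these three arguments by one telescoping sum of Bellman residuals in the actual MDP. The main tabular theorem then follows from two short lemmas and a count of visits, with Hoeffding's lemma as the only concentration input. The same argument gives the cap-free and linear-mixture theorems. Algorithms, assumptions and failure probabilities are unchanged, and some constants improve.

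## 1 INTRODUCTION

When the randomness in a control problem comes from outside, a learner can pool its observations across actions. Regret then depends on the size of the external process and not on that of the controlled system (Wan et al., 2024; Liang et al., 2026). Anonymous (2026), cited below as AE, shows that this remains true when actions weakly affect the external process, at a cost linear in the strength of the effect. The main result, AE Theorem 1, is an explicit regret bound for the tabular algorithm Exo-UCBVI-$\varepsilon$. AE Theorem 5 is its linear-mixture counterpart.

The obstacle to a textbook proof is that the bonus is calibrated to an action-independent reference kernel, while regret is measured under the actual kernel. The algorithm's values therefore need not dominate the actual optimal values. AE recovers optimism by building an MDP from the reference kernel, and must then transfer values between two MDPs. This raises a question:

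*Does the analysis need the second MDP at all?*

It does not. Against the actual kernel, the algorithm's Bellman residual at any action $a$ is at least $-\frac12\varepsilon H|a|$. The action budget bounds the sum of these deficits along every trajectory, including the comparator's. Our contributions are the following.

**A shorter proof of the main theorem.** One identity, read in expectation for the comparator and pathwise for the learner, reduces regret to the sum of the bonuses. One family of supermartingales handles sampling noise and action-induced bias together. The table accounts for all seven lemmas behind AE Theorem 1.

| Step in AE | Here |
|---|---|
| Simulation bound through hybrid models (Lemma 7) | Removed |
| Optimism by backward induction (Lemma 10) | Removed |
| Regret recursion (Lemma 11) | Identity (8), which also covers the comparator |
| Mixture kernel, bias bound and stopped martingale (Lemmas 8, 9) | One bound centered at the reference kernel |
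| Change of measure and visit count (Lemmas 6, 12) | Kept and reproved |

**One argument for both algorithms.** The reduction does not depend on how transitions are estimated. The linear-mixture theorem thus needs no second optimism proof and no second recursion. Its potential bound also needs no per-step design matrices.

## 2 RELATED WORK

**Exogenous structure.** Wan et al. (2024), Liang et al. (2026) and Maran et al. (2026) assume exact exogeneity. The perturbed model, both algorithms, and the three theorems reproved here are due to AE. We know of no other proof of those theorems.

**Bellman residual decompositions.** Identity (8) is not new. It is a form of the regret decomposition of Cai et al. (2020, Lemma 4.2), called the extended value difference lemma by Efroni et al. (2020). Cai et al. also pair it with a two-sided residual bound for clipped backups. Their analysis, like the general treatments of Neu & Pike-Burke (2020) and Foster & Rakhlin (2023), uses bonuses that are valid for the true kernel, which is not guaranteed here. Charging misspecification along the comparator's trajectory appears in Agarwal et al. (2023) and Li & Yang (2024), for different algorithms. Our observation is that the residual identity and the pathwise budget already give AE's explicit bounds.

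**Concentration and potentials.** The union bound over subsets goes back to Weissman et al. (2003). The visit count is standard (Jaksch et al., 2010), and we handle frozen counts as AE does. In the linear case, the Gaussian mixture argument is that of Abbasi-Yadkori et al. (2011), and the treatment of regression bias follows AE. The determinant–trace step is taken from Kakade et al. (2020). All of these steps are proved below.

## 3 SETTING

There are $K$ episodes of $H$ stages, each starting at a fixed state $s_1$. At stage $h$ and state $s=(x,\xi)$, the learner picks $a$ from a known feasible set $\mathcal A_h(s)\subset\mathbb R$ and earns a known reward $r_h(s,a)\in[0,1]$. The environment draws $\xi'\sim P_\varepsilon(\cdot\mid s,a)$ in $\Xi$ and moves to $(f_h(x,a,\xi'),\xi')$, where $f_h$ is known. We keep AE's labels for the assumptions.

**Assumption A2 (Influence).** *There is a kernel $P_0$ on $\Xi$ such that $\|P_\varepsilon(\cdot\mid s,a)-P_0(\cdot\mid\xi)\|_1\le\varepsilon|a|$ for all $s=(x,\xi)$ and $a$.*

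**Assumption A3 (Budget and cap).** *Every feasible trajectory obeys the budget $\sum_h|a_h|\le\bar X$ and the cap $|a_h|\le a_{\max}$.*

**Values and regret.** Policies are Markov, possibly randomized, and use feasible actions. The remaining budget is part of $x$. The value $V_h^\pi$ is always taken under $P_\varepsilon$, and
$$\mathrm{Regret}(K)=\sum_{k=1}^K\Big[\sup_\pi V_1^\pi(s_1)-V_1^{\pi_k}(s_1)\Big].$$
Transitions are recorded at stages $1,\dots,H-1$. We list them chronologically as $(s_t,a_t,\xi'_t)$, with $s_t=(x_t,\xi_t)$, and call transition $t$ a *visit* to $\xi_t$. Throughout, $\delta\in(0,1)$.

**Clipped greedy planning.** Both algorithms have the following form. Before episode $k$, set $\overline V_{k,H+1}=0$. For $h=H,\dots,1$, define the continuation
$$g_{k,h}^{s,a}(\xi')=\overline V_{k,h+1}\big(f_h(x,a,\xi'),\xi'\big).$$
Using earlier episodes, form a prediction $m_{k,h}(s,a)$ of its mean and a bonus $b_{k,h}(s,a)\ge0$. Then set
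$$\overline Q_{k,h}=\operatorname{clip}_{[0,H-h+1]}\big(r_h+m_{k,h}+b_{k,h}\big),\qquad \overline V_{k,h}(s)=\max_{a\in\mathcal A_h(s)}\overline Q_{k,h}(s,a).\tag{1}$$
The policy $\pi_k$ is fixed before the episode and plays maximizing actions, with arbitrary, possibly randomized, tie-breaking. Clipping ensures $0\le g_{k,h}^{s,a}\le H-h$. As in AE, maxima are attained and all functions and selections are measurable.

## 4 THE TABULAR GUARANTEE

Let $|\Xi|=S_\bullet\ge2$ be finite.

**Estimator and radius.** Let $n_k(\xi)$ be the number of visits to $\xi$ before episode $k$. Let $\widehat P_k(\cdot\mid\xi)$ be the empirical law of their successors, and $\bar a_k(\xi)$ the average of $|a_t|$ over them. If there are no such visits, $\widehat P_k(\cdot\mid\xi)$ is uniform and $\bar a_k(\xi)=0$. Put
$$c_\beta=\sqrt{2\big(S_\bullet\ln2+\ln(S_\bullet KH/\delta)\big)},\qquad\beta_0=2,\qquad\beta_n=c_\beta/\sqrt n\quad(n\ge1).$$

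**Algorithm.** Exo-UCBVI-$\varepsilon$ is the planner (1) with
$$m_{k,h}(s,a)=\big\langle\widehat P_k(\cdot\mid\xi),g_{k,h}^{s,a}\big\rangle,\qquad b_{k,h}(s,a)=\tfrac12(H-h)\big(\beta_{n_k(\xi)}+\varepsilon a_{\max}\big).\tag{2}$$
All terms are nonnegative, so the lower clip is inactive and this is exactly AE Algorithm 1.

**Theorem 1 (Exo-UCBVI-$\varepsilon$).** *Assume A2 and A3. With probability at least $1-2\delta$,*
$$\mathrm{Regret}(K)\le c_\beta H\big(2\sqrt{S_\bullet KH}+S_\bullet H\big)+\frac{\varepsilon a_{\max}H^2K}{2}+\varepsilon\bar XHK+\tfrac32H\sqrt{2KH\ln(1/\delta)}.$$

AE Theorem 1 is this statement with $2$ in place of $\frac32$.

**Without the cap.** The cap-free algorithm uses $\bar a_k(\xi)$ in place of $a_{\max}$ in (2).

**Theorem 2 (Cap-free variant).** *Assume A2 and only the budget in A3. With probability at least $1-2\delta$, the cap-free algorithm satisfies the bound of Theorem 1 with $\varepsilon a_{\max}H^2K/2$ replaced by*
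$$\varepsilon H\bar X\big(K(1+\ln(KH))+S_\bullet H\big).$$

This implies AE Theorem 2, in which the logarithmic factor also multiplies $S_\bullet H$.

**Proof sketch.** Lemma 4 bounds the regret of any planner (1) whose bonuses cover its prediction errors relative to $P_0$. Lemma 5 shows that the tabular bonuses do so. It remains to add them up. Appendix A contains the complete proof.

## 5 THE LINEAR-MIXTURE GUARANTEE

Now $\Xi$ may be any standard Borel space.

**Assumption A1L (Linear reference kernel).** *For a known $\phi:\Xi^2\to\mathbb R^d$, a measure $\nu$, and a parameter with $\|\theta^\star\|_2\le B_\theta$, we have $P_0(d\xi'\mid\xi)=\phi(\xi',\xi)^\top\theta^\star\,\nu(d\xi')$. The features $\psi_g(\xi)=\int\phi(\xi',\xi)g(\xi')\,\nu(d\xi')$ exist and have norm at most $1$ whenever $0\le g\le1$.*

**Algorithm.** For transition $t$, let $g_t$ be the continuation $g^{s_t,a_t}_{k,h}$ of its own episode and stage. Put $\psi_t=\psi_{g_t}(\xi_t)$ and $\lambda=H^2$. With sums over transitions before episode $k$, define
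$$\Sigma_k=\lambda I+\sum_t\psi_t\psi_t^\top,\qquad\widehat\theta_k=\Sigma_k^{-1}\sum_t\psi_t\,g_t(\xi_t'),\qquad\Gamma_k=\ln\frac{\det\Sigma_k}{\lambda^d},$$
$$\beta_k^{\rm L}=HB_\theta+\frac H2\sqrt{\Gamma_k+2\ln(1/\delta)}+\frac{\varepsilon H}2\sqrt{a_{\max}\bar X(k-1)}.$$
Exo-VTR-$\varepsilon$ is the planner (1) with $m_{k,h}=\psi^\top\widehat\theta_k$ and $b_{k,h}=\beta_k^{\rm L}\|\psi\|_{\Sigma_k^{-1}}$, where $\psi$ is the feature of $g_{k,h}^{s,a}$ at $\xi$.

Write $\Gamma=\Gamma_{K+1}$. Since $\|\psi_t\|_2\le H$, the arithmetic–geometric mean inequality for the eigenvalues of $\Sigma_{K+1}$ gives $\Gamma\le d\ln(1+KH/d)$.

**Theorem 3 (Exo-VTR-$\varepsilon$).** *Assume A1L, A2 and A3. With probability at least $1-2\delta$,*
$$\mathrm{Regret}(K)\le2\beta_K^{\rm L}\Big(\sqrt{\frac{KH\Gamma}{\ln2}}+\frac{H\Gamma}{\ln2}\Big)+\varepsilon\bar XHK+\tfrac32H\sqrt{2KH\ln(1/\delta)}.$$

Since $1/\sqrt{\ln2}<2$, this implies AE Theorem 5. The proof is in Appendix B.

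## 6 CONCLUSION AND LIMITATIONS

The reference kernel is needed only as a center for one-step estimates. Once residuals are measured against the actual kernel, the action budget pays directly for the missing optimism, and no reference values have to be defined. The tools are standard and the rates are those of AE; the gain is the removal of intermediate constructions. We do not revisit AE's lower bounds or its theorem on planning without bonuses.

## REFERENCES

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

A. Agarwal, Y. Song, W. Sun, K. Wang, M. Wang, and X. Zhang. Provable benefits of representational transfer in reinforcement learning. *COLT*, 2023.

Anonymous. Almost exogenous: Regret guarantees for reinforcement learning under bounded action influence. Submission to ICLR 2027, 2026.

Q. Cai, Z. Yang, C. Jin, and Z. Wang. Provably efficient exploration in policy optimization. *ICML*, 2020. arXiv:1912.05830.

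Y. Efroni, L. Shani, A. Rosenberg, and S. Mannor. Optimistic policy optimization with bandit feedback. arXiv:2002.08243, 2020.

D. J. Foster and A. Rakhlin. Foundations of reinforcement learning and interactive decision making. arXiv:2312.16730, 2023.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

T. Jaksch, R. Ortner, and P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR*, 11:1563–1600, 2010.

S. Kakade, A. Krishnamurthy, K. Lowrey, M. Ohnishi, and W. Sun. Information theoretic regret bounds for online nonlinear control. *NeurIPS*, 2020. arXiv:2006.12466.

Y. Li and L. Yang. On the model-misspecification in reinforcement learning. *AISTATS*, 2024. arXiv:2306.10694.

H. Liang, J. Cheng, S. R. Sinclair, and Y. Du. Is pure exploitation sufficient in exogenous MDPs with linear function approximation? *ICLR*, 2026. arXiv:2601.20694.

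D. Maran, D. Salaorni, and M. Restelli. Learning in Markov decision processes with exogenous dynamics. arXiv:2603.02862, 2026.

G. Neu and C. Pike-Burke. A unifying view of optimism in episodic reinforcement learning. *NeurIPS*, 2020. arXiv:2007.01891.

J. Wan, S. R. Sinclair, D. Shah, and M. J. Wainwright. Exploiting exogenous structure for sample-efficient reinforcement learning. *ICML Workshop on Aligning Reinforcement Learning Experimentalists and Theorists*, 2024.

T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú, and M. J. Weinberger. Inequalities for the $L_1$ deviation of the empirical distribution. HP Labs technical report, 2003.

## A TABULAR PROOFS

We use two textbook facts. First, let $p,q$ be probability measures and $0\le g\le c$. Writing $g=\int_0^c\mathbf 1\{g>u\}\,du$ gives
$$|\langle p-q,g\rangle|\le c\,\sup_A\big(p(A)-q(A)\big)=\tfrac c2\|p-q\|_1.\tag{3}$$

Second, let $(Z_t)$ be a finite adapted sequence. Suppose that, given the past, $Z_t$ has mean at most $0$ and lies in an interval of length $c_t$ determined by the past. Hoeffding's lemma (Hoeffding, 1963) states that $\mathbb E[e^{uZ_t}\mid\text{past}]\le e^{u^2c_t^2/8}$ for $u\ge0$. Hence $\exp\sum_t(uZ_t-u^2c_t^2/8)$ has mean at most $1$. If $\sum_tc_t^2\le v$ surely, Markov's inequality with $u=\sqrt{8L/v}$ gives the Azuma–Hoeffding bound
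$$\mathbb P\Big(\sum_tZ_t>\sqrt{vL/2}\Big)\le e^{-L}\qquad(L>0).\tag{4}$$

### A.1 The telescoping sum

**Lemma 4 (Regret from bonuses).** *Assume A2 and the budget in A3. Suppose that, with probability at least $1-\delta$, a planner of the form (1) satisfies*
$$\big|m_{k,h}(s,a)-\langle P_0(\cdot\mid\xi),g_{k,h}^{s,a}\rangle\big|\le b_{k,h}(s,a)\quad\text{for all }k,h\text{ and feasible }(s,a).\tag{5}$$
*Then, with probability at least $1-2\delta$,*
$$\mathrm{Regret}(K)\le2\sum_{k,h}b_{k,h}(s_{k,h},a_{k,h})+\varepsilon\bar XHK+\tfrac32H\sqrt{2KH\ln(1/\delta)}.\tag{6}$$

*Proof.* Fix the functions computed for episode $k$ and drop that index. Define the actual backup and the residual by
$$T_h(s,a)=r_h(s,a)+\langle P_\varepsilon(\cdot\mid s,a),g_h^{s,a}\rangle,\qquad\rho_h(s,a)=\overline V_h(s)-T_h(s,a).$$
When (5) holds, A2 and (3) give
$$-\tfrac12\varepsilon H|a|\le(r_h+m_h+b_h)-T_h\le2b_h+\tfrac12\varepsilon H|a|.$$
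Since $T_h\in[0,H-h+1]$, clipping moves $r_h+m_h+b_h$ toward $T_h$ without crossing it. The same bounds therefore hold for $\overline Q_h-T_h$, and so
$$\rho_h\ge-\tfrac12\varepsilon H|a|\ \text{ for every feasible }a,\qquad\rho_h\le2b_h+\tfrac12\varepsilon H|a|\ \text{ for greedy }a.\tag{7}$$

Now run any policy $\pi$ under $P_\varepsilon$. Put $D_h=\overline V_h(s_h)-V_h^\pi(s_h)$, with $D_{H+1}=0$, and $Z_h=D_h-D_{h+1}-\rho_h(s_h,a_h)$. Telescoping gives
$$\overline V_1(s_1)-V_1^\pi(s_1)=\sum_h\rho_h(s_h,a_h)+\sum_hZ_h.\tag{8}$$
Condition on the history through $s_h$. Then $Z_h=T_h(s_h,a_h)-V_h^\pi(s_h)-D_{h+1}$ has the same mean as $r_h(s_h,a_h)+V_{h+1}^\pi(s_{h+1})-V_h^\pi(s_h)$, which is zero by the Bellman equation for $\pi$. It lies in an interval of length $3H$, because $T_h\in[0,H]$ and $|D_{h+1}|\le H$. Neither property uses (5).

When (5) holds, apply (7) and the budget to (8) twice. Take expectations for an arbitrary $\pi$, and use the realized trajectory for $\pi_k$:
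$$\overline V_1(s_1)-V_1^\pi(s_1)\ge-\tfrac12\varepsilon H\bar X,$$
$$\overline V_1(s_1)-V_1^{\pi_k}(s_1)\le2\sum_hb_h(s_{k,h},a_{k,h})+\tfrac12\varepsilon H\bar X+\sum_hZ_{k,h}.$$
Subtract the first line from the second, take the supremum over $\pi$, and sum over $k$. Finally, (4) with $v=9KH^3$ and $L=\ln(1/\delta)$ bounds $\sum_{k,h}Z_{k,h}$ by the last term of (6), except with probability $\delta$. ∎

### A.2 Noise and bias in one step

**Lemma 5 (Row estimates).** *Assume A2. With probability at least $1-\delta$, for all $k\le K$ and all $\xi$,*
$$\|\widehat P_k(\cdot\mid\xi)-P_0(\cdot\mid\xi)\|_1\le\beta_{n_k(\xi)}+\varepsilon\bar a_k(\xi).$$

*Proof.* Fix $\xi$, a set $A\subseteq\Xi$, and $1\le n\le KH$. Let $I_t$ indicate that transition $t$ is among the first $n$ visits to $\xi$, and put
$$Z_t=I_t\Big(\mathbf 1\{\xi_t'\in A\}-P_0(A\mid\xi)-\tfrac12\varepsilon|a_t|\Big).$$
Given the history just before $\xi'_t$ is drawn, $Z_t$ has mean at most $0$ by A2 and lies in a known interval of length $I_t$. Also $\sum_tI_t^2\le n$. By (4), we have $\sum_tZ_t\le c_\beta\sqrt n/2$ except with probability
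$$e^{-c_\beta^2/2}=\frac{\delta}{2^{S_\bullet}S_\bullet KH}.$$
With probability at least $1-\delta$, this bound holds for all $(\xi,A,n)$ at once. If $n=n_k(\xi)\ge1$, dividing it by $n$ gives
$$\widehat P_k(A\mid\xi)-P_0(A\mid\xi)\le\tfrac12\big(\beta_n+\varepsilon\bar a_k(\xi)\big),$$
and maximizing over $A$ proves the claim. If $n_k(\xi)=0$, the claim holds because $\beta_0=2$. ∎

### A.3 Proof of Theorem 1

Lemma 5, inequality (3) and $\bar a_k\le a_{\max}$ give (5), so Lemma 4 applies.

To sum the bonuses, let $N_\xi$ be the total number of visits to $\xi$. At the $i$th visit, the count $n_k(\xi)$ in use is at least $i-H$. Every $\beta_n$ is at most $c_\beta$, since $c_\beta^2>6\ln2>4$. Treating the first $H$ visits to each state separately,
$$\sum_k\sum_{h<H}\beta_{n_k(\xi_{k,h})}\le c_\beta\sum_\xi\Big(H+\sum_{j=1}^{N_\xi}j^{-1/2}\Big)\le c_\beta\big(S_\bullet H+2\sqrt{S_\bullet KH}\big).\tag{9}$$
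The last step uses $\sum_{j\le N}j^{-1/2}\le2\sqrt N$, Cauchy–Schwarz, and $\sum_\xi N_\xi\le KH$. Since $b_{k,H}=0$ and $\sum_h(H-h)\le H^2/2$,
$$2\sum_{k,h}b_{k,h}(s_{k,h},a_{k,h})\le c_\beta H\big(2\sqrt{S_\bullet KH}+S_\bullet H\big)+\tfrac12\varepsilon a_{\max}H^2K.$$
Substituting into (6) proves the theorem. ∎

### A.4 Proof of Theorem 2

Lemma 5 and (3) again give (5), and (9) is unchanged. It remains to bound $\varepsilon H\sum_k\sum_{h<H}\bar a_k(\xi_{k,h})$.

Let $X_\xi$ be the sum of $|a_t|$ over all visits to $\xi$, so that $\sum_\xi X_\xi\le K\bar X$. At the $i$th visit, the average $\bar a_k(\xi)$ in use is at most $\bar X$ if $i\le H$, and at most $X_\xi/(i-H)$ otherwise. Hence
$$\sum_k\sum_{h<H}\bar a_k(\xi_{k,h})\le\sum_\xi\Big(H\bar X+X_\xi\sum_{j=1}^{KH}\frac1j\Big)\le\bar X\big(S_\bullet H+K(1+\ln(KH))\big).$$
Lemma 4 completes the proof. ∎

## B LINEAR-MIXTURE PROOFS

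### B.1 The regression estimate

**Lemma 6 (Parameter estimates).** *Assume A1L, A2 and A3. With probability at least $1-\delta$, we have $\|\widehat\theta_k-\theta^\star\|_{\Sigma_k}\le\beta_k^{\rm L}$ for all $k\le K$.*

*Proof.* Write $g_t(\xi'_t)=\psi_t^\top\theta^\star+\zeta_t+\omega_t$, where $\omega_t$ is $g_t(\xi'_t)$ minus its conditional mean just before the draw. By A1L, $\psi_t^\top\theta^\star=\langle P_0(\cdot\mid\xi_t),g_t\rangle$, so A2 and (3) give $|\zeta_t|\le\frac12\varepsilon H|a_t|$. With sums over transitions before episode $k$ and $W_k=\sum_t\psi_t\omega_t$,
$$\Sigma_k(\widehat\theta_k-\theta^\star)=-\lambda\theta^\star+\sum_t\psi_t\zeta_t+W_k.$$
We bound each term in the $\Sigma_k^{-1}$ norm.

The first is at most $\sqrt\lambda B_\theta=HB_\theta$, since $\Sigma_k\succeq\lambda I$.

For the second, the matrix with columns $\Sigma_k^{-1/2}\psi_t$ has operator norm at most $1$, because $\sum_t\psi_t\psi_t^\top\preceq\Sigma_k$. By A3, this term is at most
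$$\Big(\sum_t\zeta_t^2\Big)^{1/2}\le\tfrac12\varepsilon H\sqrt{a_{\max}\bar X(k-1)}.$$

For the third, $\psi_t$ is known before the draw, and $\omega_t$ is centered with conditional range at most $H$. By Hoeffding's lemma, for each $u\in\mathbb R^d$,
$$\exp\Big(u^\top W_k-\tfrac{H^2}8u^\top(\Sigma_k-\lambda I)u\Big)$$
is a supermartingale in $k$ starting at $1$. So is its average over $u\sim\mathcal N(0,\frac4{H^2\lambda}I)$. Completing the square shows that this average equals
$$\exp\Big(\tfrac2{H^2}\|W_k\|_{\Sigma_k^{-1}}^2-\tfrac12\Gamma_k\Big).$$
A nonnegative supermartingale starting at $1$ ever exceeds $1/\delta$ with probability at most $\delta$ (Ville's inequality). Outside that event, $\|W_k\|_{\Sigma_k^{-1}}\le\frac H2\sqrt{\Gamma_k+2\ln(1/\delta)}$ for all $k$. The three bounds add to $\beta_k^{\rm L}$. ∎

### B.2 An episode-level potential

Let $\psi_{k,h}$ be the feature at the state and action played at stage $h$ of episode $k$. For $h<H$ it is the stored regression feature, and $\psi_{k,H}=0$. Thus $\Sigma_{k+1}=\Sigma_k+\sum_h\psi_{k,h}\psi_{k,h}^\top$.

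**Lemma 7 (Sum of widths).** *On every sample path,*
$$\sum_{k,h}\|\psi_{k,h}\|_{\Sigma_k^{-1}}\le\sqrt{\frac{KH\Gamma}{\ln2}}+\frac{H\Gamma}{\ln2}.$$

*Proof.* Put $u_k=\sum_h\|\psi_{k,h}\|_{\Sigma_k^{-1}}^2$ and $\gamma_k=(\Gamma_{k+1}-\Gamma_k)/\ln2$. The matrix $B=\Sigma_k^{-1/2}(\Sigma_{k+1}-\Sigma_k)\Sigma_k^{-1/2}$ is positive semidefinite with trace $u_k$. Expanding the product of eigenvalues gives $\det(I+B)\ge1+u_k$. Hence
$$\gamma_k\ge\log_2(1+u_k)\ge\min\{u_k,1\}.$$
If $u_k\le1$, Cauchy–Schwarz bounds the contribution of episode $k$ by $\sqrt{Hu_k}\le\sqrt{H\gamma_k}$. If $u_k>1$, its contribution is at most $H\le H\gamma_k$, because $\|\psi_{k,h}\|_2\le H$ and $\Sigma_k\succeq H^2I$ make each width at most $1$. Sum $\sqrt{H\gamma_k}+H\gamma_k$ over $k$, using Cauchy–Schwarz and $\sum_k\gamma_k=\Gamma/\ln2$. ∎

### B.3 Proof of Theorem 3

On the event of Lemma 6, $|\psi^\top(\widehat\theta_k-\theta^\star)|\le\beta_k^{\rm L}\|\psi\|_{\Sigma_k^{-1}}$ for every $\psi$. By A1L, this gives (5). Apply Lemma 4, and bound the sum of bonuses using $\beta_k^{\rm L}\le\beta_K^{\rm L}$ and Lemma 7. ∎
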